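\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cO{\mathcal{O}}
\def\cR{\mathcal{R}}
\def\fN{\mathfrak{N}}
\def\fT{\mathfrak{T}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title[Linearly Constrained Gaussian Processes]{Exact Convergence Orders for Linearly Constrained Gaussian Processes on Convex Domains}
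\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study stationary Gaussian processes of Sobolev type that are constrained by a homogeneous, constant-coefficient system of differential equations having a potential. For quasi-uniform data sites in a bounded convex domain, we determine the worst-case $L_2$ convergence order of the predictive mean, with and without noise, in terms of a single exponent. In three dimensions, for systems of constant real rank, we compute this exponent from the complex symbol and the shape of the domain. It can be positive, and then imposing the correct constraint gives a lower order than ignoring it.
\end{abstract}

\maketitle

\section{Introduction}

When a vector field is reconstructed from scattered data by a Gaussian process, a known physical law $\cA v=0$ can be built into the prior. For divergence- and rotation-free fields, suitable kernels go back to \cite{NW}. For general linear systems with constant coefficients, they are obtained by writing $v=\cB\phi$ and placing a prior on the potential $\phi$, see \cite{Jidling,LH}.

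One expects that such a prior can only help. For $\cA=\dv$ and $\cA=\curl$ in dimensions $d=2,3$, Le Gia, Sloan and Wendland \cite{LSW}, building on \cite{Fuselier}, show that it at least does no harm. A kernel of Sobolev order $\tau$ recovers a field of smoothness $d/2<\beta\le\tau$ from exact, quasi-uniform data with an $L_2$ error $O(h^\beta)$, where $h$ is the fill distance. This is the order obtained without the constraint \cite{NWW}. Their argument rests on extending the field to $\R^d$ while keeping both the constraint and the smoothness.

Our aim is to find the true order for other laws, including those for which no such extension exists. We consider homogeneous systems with a potential, bounded convex domains $\cD$, stationary kernels of Sobolev order $\tau$ and quasi-uniform data sites.

This paper makes two contributions. First, in every dimension there is a number $\ell=\ell(\cA,\cD)\in[0,\infty)$ such that, for $d/2<\beta\le\tau+\ell$, the worst-case $L_2$ order in $h$ is exactly
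\[
r_*=\frac{\beta\tau}{\tau+\ell}.
\]
With Gaussian noise and the best deterministic smoothing parameter, the order in $1/N$, where $N$ is the number of sites, is exactly $r_*/(2r_*+d)$. These are Theorems \ref{thm:interpolation} and \ref{thm:noise}. Second, for $d=3$ and constant real rank, Theorem \ref{thm:formula} gives
\[
\ell(\cA,\cD)=\max_{|e|=1}\ \kappa_e(\cA)\,\theta_e(\cD).
\]
The integer $\kappa_e$ is a pole order attached to the complex symbol, and $\theta_e\in[0,1]$ measures the contact of $\partial\cD$ with lines of direction $e$.

The loss occurs in a simple physical model. For the magnetostatic field of a vertically magnetized material and $\beta=\tau=2$, the constrained process has order $8/5$ on a ball and $4/3$ on the unit cube. The unconstrained process has order $2$ on both. Throughout, an order is the supremum of the admissible exponents, and we do not decide in general whether it is attained. We also give no general formula for $\ell$ when $d\ge4$ or when the real rank varies.

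The closest error estimates that we know, \cite{Fuselier,LSW,SDL}, concern divergence and rotation. Sharp inverse theorems for scalar kernels are given in \cite{Wenzel}. For scalar elliptic equations, which have no potential, physical information can improve the rate \cite{Doumeche}. Operators of constant complex rank are studied in \cite{GS,HNR}, and \cite{GS} proves a Poincar\'e lemma for them in the plane. We use that such operators have $\ell=0$ as an auxiliary fact, proved with ideas from \cite{Smith,CM,GS}, and claim no novelty for it. A loss of derivatives governed by an order of contact is familiar from the oblique derivative problem \cite{EK}. Our upper bound for $\ell$ uses a three-dimensional variant of the hypercomplex Cauchy integral of Douglis \cite{Douglis}.

\section{Constrained Gaussian Processes}

Throughout, $\cD\subseteq\R^d$, $d\ge2$, is bounded, open and convex, and $\cD_t=\{x:\dist(x,\cD)<t\}$. We write $\|\cdot\|_{s,G}$ for the $H^s(G)$ norm of a vector field and omit $G$ if $G=\cD$. Positive constants $c,C$ may change from line to line.

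\subsection{Constraints and Potentials}

Let $S=\C[\zeta_1,\ldots,\zeta_d]$. A matrix over $S$ acts on functions by replacing $\zeta_j$ by $\partial_j$. A field is \emph{$\cA$-free} if $\cA v=0$.

\begin{assumption}\label{ass:A}
The real polynomial matrix $\cA$ has $n$ columns, and each row is homogeneous of positive degree. It has a \emph{potential}: there is a real polynomial matrix $\cB$, homogeneous of degree $m$, such that the rows of $\cA$ generate the $S$-module of all rows $p$ with $p\cB=0$.
\end{assumption}

By the Ehrenpreis--Malgrange--Palamodov theorem \cite[Section 7.6]{Hormander}, the smooth $\cA$-free fields on a convex open set are then exactly the fields $\cB\phi$ with $\phi$ smooth. Conversely, this property on $\R^d$ implies the algebraic one.

By \cite[Lemma 2.5]{HNR} we may, and do, choose $\cB$ as follows. We take homogeneous generators of the module of columns annihilated by $\cA$, and multiply each by all monomials of the degree needed to reach a common degree $m$. By \cite[Theorem 1.3]{HNR},
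\begin{equation}\label{eq:exact}
\im\cB(\zeta)=\ker\cA(\zeta)\quad\text{if $\zeta\ne0$ and $\cA(\zeta)$ has maximal rank.}
\end{equation}
We say that $\cA$ has \emph{constant real rank} or \emph{constant complex rank} if its rank is constant on $\R^d\setminus\{0\}$ or on $\C^d\setminus\{0\}$, respectively. In both cases the constant is the maximal rank.

Divergence and rotation have constant complex rank. A magnetic field $H$ in $\R^3$ together with a vertical magnetization $\mu e_3$ satisfies
\begin{equation}\label{eq:magnet}
\curl H=0,\qquad \dv H+\partial_3\mu=0.
\end{equation}
This system has the potential $(H,\mu)=(\nabla\partial_3\phi,-\Delta\phi)$. Indeed, if we write $H=\nabla\partial_3\phi$, then $\Delta\phi+\mu$ is independent of $x_3$, and we can remove it by adding a function of $(x_1,x_2)$ to $\phi$. The real rank is constant, but the rank drops on the complex lines through $(1,\pm i,0)$.

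For $s\ge0$ let $H^s_\cA(G)=\{v\in H^s(G)^n:\cA v=0\}$. The \emph{extendable fields} form the space
\[
\cE^s=\{V|\cD: V\in H^s_\cA(\R^d)\},
\]
with the quotient norm. By the closed graph theorem, any inclusion $H^b_\cA(\cD)\subseteq\cE^s$ is continuous.

\subsection{Kernels and the Predictive Mean}

Let $\Pi(\omega)$ be the orthogonal projection onto $\ker\cA(\omega)$. A square-integrable field $V$ on $\R^d$ is $\cA$-free exactly if $\widehat V=\Pi\widehat V$.

\begin{assumption}\label{ass:K}
Let $\tau>d/2$. The prior is ${\rm GP}(0,K)$ with $K(x,y)=\int e^{i\omega\cdot(x-y)}F(\omega)\,d\omega$. Here $F$ is even, its values are real symmetric matrices, and
\[
c\,1_{\{|\omega|\ge1\}}\,\Pi(\omega)\le(1+|\omega|^2)^{\tau}F(\omega)\le C\,\Pi(\omega)\quad\text{almost everywhere.}
\]
\end{assumption}

The projected Mat\'ern density $F=(1+|\omega|^2)^{-\tau}\Pi$ always qualifies. For constant real rank, (\ref{eq:exact}) shows that so does the covariance of $\cB\phi$, where $\phi$ has independent Mat\'ern components of Sobolev order $\tau+m$. The kernels of \cite{LSW} are included.

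For sites $X=\{x_1,\ldots,x_N\}\subseteq\cD$, data $y\in\R^{nN}$ and $\lambda\ge0$, the predictive mean is
\[
Q_{X,\lambda}y=K(\cdot,X)(K(X,X)+\lambda I)^{-1}y.
\]
Here $\lambda$ is the assumed noise variance divided by the variance scale of the prior. Let $\cH$ be the reproducing kernel Hilbert space of $K$ on $\cD$. For $\lambda>0$, the predictive mean minimizes $\sum|u(x_j)-y_j|^2+\lambda\|u\|_\cH^2$, and $I_X=Q_{X,0}$ gives the interpolant of minimal norm \cite{LSW}.

\begin{lemma}\label{lem:native}
We have $\cH=\cE^\tau$ with equivalent norms.
\end{lemma}

\begin{proof}
The space $\cH$ consists of the restrictions of all $V$ with $\widehat V\in F^{1/2}L_2$. Hence $\cH\subseteq\cE^\tau$ continuously, and the part of any $V\in H^\tau_\cA(\R^d)$ with frequencies $|\omega|\ge1$ restricts to an element of $\cH$. The remaining part is smooth, so it equals $\cB\phi$ with $\phi$ smooth.

Let $J$ be the Fourier projection onto $|\omega|<1$, and let $\chi\in C_c^\infty$ satisfy $0\le\chi\le1$ and $\chi=1$ on $\cD$. The operator $\chi J$ is compact on $L_2$. A fixed point of it is compactly supported and band-limited, hence zero. We can therefore solve $\psi-\chi J\psi=\chi\phi$, and the equation shows $\psi\in C_c^\infty$. On $\cD$ we have $\cB\phi=\cB(\psi-J\psi)$, which belongs to $\cH$. The open mapping theorem finishes the proof.
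\end{proof}

\section{Extension of Constrained Fields}\label{sec:ext}

In this section and the next, fields may be complex valued. For real $\cA$ this changes none of the inclusions under discussion. The present section uses only that the rows of $\cA$ are homogeneous and generate the relations between the rows of some homogeneous matrix $\cB$. Complex coefficients and rows of degree zero are allowed.

\subsection{Smoothing Operators}

\begin{lemma}\label{lem:smooth}
Fix $M\in\N$. There are linear operators $T_\delta$, $0<\delta\le1$, acting on fields on $\cD$ and on $\R^d$, which commute with restriction, preserve $\cA$-free fields and satisfy
\begin{equation}\label{eq:T}
\|v-T_\delta v\|_s\le C\delta^{t-s}\|v\|_t,\qquad
\|T_\delta v\|_t\le C\delta^{s-t}\|v\|_s
\end{equation}
for $0\le s\le t\le M$. The second bound also holds on $\R^d$.

Let $P_0=T_1$ and $P_j=T_{2^{-j}}-T_{2^{1-j}}$. There is a $c_0>0$ such that, for $v\in H^b_\cA(\cD)$, the field $P_jv$ is defined, smooth and $\cA$-free on $\cD_{c_02^{-j}}$, with
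\begin{equation}\label{eq:P}
\|P_jv\|_{t,\cD_{c_02^{-j}}}\le C2^{j(t-b)}\|v\|_b,\qquad 0\le b,t\le M.
\end{equation}
\end{lemma}

\begin{proof}
Let $B(x_*,2r)\subseteq\cD$ and let $\vartheta\in C_c^\infty(B(x_*,r))$ have integral one. Set
\[
S_uv(x)=\int\vartheta(y)\,v((1-u)x+uy)\,dy,\qquad
T_\delta=\sum_{i=1}^M(-1)^{i-1}\binom Mi S_{i\delta/(2M)}.
\]
Homogeneity shows that these operators preserve the constraint. By convexity, $S_uv$ on $\cD_{ur}$ involves only values of $v$ in $\cD$. We take $c_0=r/(2M)$.

Let $G\supseteq\cD$ be open and convex. For $0\le u\le1/2$, the operators $S_u$ are uniformly bounded on $L_2(G)$ and $H^M(G)$. Moving derivatives to $\vartheta$ gives $\|S_uv\|_{M,G}\le Cu^{-M}\|v\|_{0,G}$. Moreover, $v-T_\delta v$ is, up to sign, an $M$th difference of $u\mapsto S_uv$. For bounded $G$ this gives $\|v-T_\delta v\|_{0,G}\le C\delta^M\|v\|_{M,G}$. Interpolation yields the corresponding bounds (\ref{eq:T}) on $G$. Applying them on a large ball to an unconstrained Sobolev extension of $v$ gives (\ref{eq:P}).
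\end{proof}

Below, $M$ is always taken larger than all Sobolev indices that occur.

\subsection{The Loss Exponent}

We need H\"ormander's division theorem \cite[Theorem 7.6.11]{Hormander}. Let $P$ be a polynomial matrix and let $\varphi$ be a plurisubharmonic Lipschitz function on $\C^d$. Then there are $k$ and $C$ such that, for every entire $u$, there is an entire $w$ with $Pw=Pu$ and
\[
\int|w|^2e^{-\varphi}(1+|\zeta|^2)^{-k}\le C\int|Pu|^2e^{-\varphi}.
\]

\begin{lemma}\label{lem:finite}
For every $s\ge0$ there is a $b$ with $H^b_\cA(\cD)\subseteq\cE^s$.
\end{lemma}

\begin{proof}
Fix an integer $t\ge s+m$. Let $\cB^t$ be the formal transpose of $\cB$ and let $\Theta$ be the support function of $\cD$. For $f\in C_c^\infty(\cD)^n$, the Fourier--Laplace transform of $\cB^tf$ is bounded by
\[
C\|\cB^tf\|_{-t,\R^d}(1+|\zeta|)^te^{\Theta(\operatorname{Im}\zeta)}.
\]
Apply the division theorem with $\varphi=2\Theta(\operatorname{Im}\zeta)+(t+d+1)\log(1+|\zeta|^2)$, followed by the mean value inequality and the Paley--Wiener--Schwartz theorem. This gives a distribution $g$ supported in $\overline\cD$ with
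\[
\cB^tg=\cB^tf,\qquad \|g\|_{-b,\R^d}\le C\|\cB^tf\|_{-t,\R^d},
\]
where $b$ and $C$ do not depend on $f$.

If $v$ is smooth and $\cA$-free on a convex neighborhood of $\overline\cD$, then $v$ has a potential there. Hence
\[
|\langle f,v\rangle|=|\langle g,v\rangle|\le C\|v\|_b\|\cB^tf\|_{-t,\R^d}.
\]
By the Hahn--Banach theorem, $v=\cB\phi$ on $\cD$ for some $\phi$ with $\|\phi\|_{t,\R^d}\le C\|v\|_b$. Thus $\|v\|_{\cE^s}\le C\|v\|_b$. For $v\in H^{b+1}_\cA(\cD)$, we apply this to the terms of $v=\sum P_jv$ and use (\ref{eq:P}).
\end{proof}

\begin{proposition}\label{prop:shift}
Let $b(s)=\inf\{b\ge s:H^b_\cA(\cD)\subseteq\cE^s\}$. Then $b(s)-s$ does not depend on $s\ge0$.
\end{proposition}

\begin{proof}
Suppose that $b(t)-t<a<b(s)-s$, and put $C_0=2t+a+b(s)$. Choose first a small $\epsilon\in(0,1)$ and then $b,b'$ such that
\[
s+a+C_0\epsilon<b<b(s)<b'<(1+\epsilon)b.
\]
Take $M$ with $\epsilon M>b'+2C_0$. Write $T_j'$ and $T_j''$ for $T_\delta$ with $\delta=2^{-j(1+\epsilon)}$ and $\delta=2^{-j(1-\epsilon)}$, respectively.

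Let $v\in H^b_\cA(\cD)$ have norm one. Since $t+a>b(t)$, the field $T_j'v-T_j''v$ has an $\cA$-free extension $U_j$, which by (\ref{eq:T}) can be chosen with
\[
\|U_j\|_{t,\R^d}\le C2^{j(t+a-b+\epsilon|t+a-b|)}.
\]
Split $U_j=U_j^++U_j^-$ into frequencies above and below $2^{j(1-\epsilon)}$. Then
\[
\|P_jU_j^+\|_{s,\R^d}\le C2^{js}\|U_j^+\|_{0,\R^d}\le C2^{j(s+a-b+C_0\epsilon)},
\]
so $\sum P_jU_j^+$ converges in $H^s_\cA(\R^d)$. On $\cD$ we have
\[
v-U_j^+=(v-T_j'v)+(T_j''v+U_j^-).
\]
We apply (\ref{eq:P}), measuring the first summand in $L_2$ and the second in $H^M$. This gives
\[
\|P_j(v-U_j^+)\|_{b'}\le C2^{j(b'-(1+\epsilon)b)}+C2^{j(b'-\epsilon M+2C_0)}.
\]
Hence $v-\sum P_jU_j^+\in H^{b'}_\cA(\cD)\subseteq\cE^s$. Thus $v\in\cE^s$, which contradicts $b<b(s)$.
\end{proof}

\begin{definition}
The \emph{loss exponent} is $\ell=\ell(\cA,\cD)=b(s)-s\in[0,\infty)$.
\end{definition}

\subsection{Constraints of Constant Complex Rank}

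\begin{lemma}\label{lem:constant}
If $\cA$ has constant complex rank, then $H^s_\cA(\cD)=\cE^s$ for all $s\ge0$.
\end{lemma}

\begin{proof}
We may assume that the rank $r$ is positive. For a nonzero $r\times r$ minor $f$, let $G_f$ be the adjugate of its submatrix, padded with zeros. Then $\cA G_f\cA=f\cA$, and by Cramer's rule $G_f\cA$ is homogeneous of the same degree as $f$. By the Nullstellensatz, there is a $k\ge1$ such that $\zeta^\alpha=\sum_fc_{\alpha f}f$ for all $|\alpha|=k$, with homogeneous $c_{\alpha f}$. The matrices $W_\alpha=\zeta^\alpha I-\sum_fc_{\alpha f}G_f\cA$ have degree $k$ and satisfy
\[
\cA W_\alpha=0,\qquad W_\alpha v=\partial^\alpha v\ \text{ if }\cA v=0.
\]

Cover $\overline\cD$ by finitely many open sets $U_i$, with truncated closed convex cones $\Gamma_i$ such that $(U_i\cap\cD)-k\Gamma_i\subseteq\cD$. Let $\chi_i\in C_c^\infty(U_i)$ sum to one on $\cD$. If $\varphi$ is smooth, supported in $\Gamma_i$ and of integral one, then
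\[
\delta_0-\varphi=\sum_j\partial_jg_j,\qquad g_j(x)=\int_0^1u^{-d}(x_j\varphi)(x/u)\,du,
\]
and $|\widehat g_j(\omega)|\le C(1+|\omega|)^{-1}$. The $k$th convolution power of this identity reads $\delta_0=\varphi_i+\sum_{|\alpha|=k}\partial^\alpha g_{i\alpha}$. Here $\varphi_i$ is smooth, all supports lie in $k\Gamma_i$, and convolution with $g_{i\alpha}$ gains $k$ derivatives.

Let $\tilde v\in H^s(\R^d)^n$ be any extension of $v\in H^s_\cA(\cD)$. Then
\[
V=\sum_{i,\alpha}W_\alpha\bigl(\chi_i\,(g_{i\alpha}*\tilde v)\bigr)\in H^s_\cA(\R^d),
\]
and on $\cD$,
\[
v-V=\sum_i\chi_i\,(\varphi_i*\tilde v)-\sum_{i,\alpha}[W_\alpha,\chi_i](g_{i\alpha}*\tilde v)\in H^{s+1}_\cA(\cD).
\]
We repeat this step until Lemma \ref{lem:finite} applies to the remainder.
\end{proof}

\section{The Loss Exponent in Three Dimensions}

In this section $d=3$, and $\cA$ satisfies Assumption \ref{ass:A} and has constant real rank. We write $x=(x',x_3)$.

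\subsection{Pole Orders and Contact Exponents}

\begin{definition}\label{def:kt}
Let $e\in\R^3$ be a unit vector.
\begin{enumerate}
\item The \emph{pole order} $\kappa_e(\cA)$ is the least integer $\kappa\ge0$ with the following property. For every $\zeta^*\in\C^3\setminus\{0\}$ with $e\cdot\zeta^*=0$, there is a rational matrix $G$, regular at $\zeta^*$, such that $\cA G\cA=(e\cdot\zeta)^\kappa\cA$.
\item Let $L_e(t)$ be the supremum of the lengths of $l\cap\cD_t$ over all lines $l$ of direction $e$ that miss $\cD$. The \emph{contact exponent} is
\[
\theta_e(\cD)=\limsup_{t\to0}\frac{\log(L_e(t)/t)}{\log(1/t)}.
\]
\end{enumerate}
\end{definition}

Since $2t\le L_e(t)\le\operatorname{diam}\cD+2t$, we have $\theta_e\in[0,1]$. Moreover,
\begin{equation}\label{eq:doubling}
L_e(Rt)\le R\,L_e(t),\qquad R\ge1.
\end{equation}
To see this, separate a given line from $\cD$ by a supporting plane, and contract by the factor $1/R$ about a point where this plane touches $\overline\cD$. The contraction maps $\cD_{Rt}$ into $\cD_t$, and the image of the line still misses $\cD$.

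If $\partial\cD$ is $C^2$ with positive curvature, then $L_e(t)\asymp\sqrt t$ and $\theta_e=1/2$. If $\partial\cD$ contains a segment of direction $e$, then $\theta_e=1$. A polytope with no facet parallel to $e$ has $\theta_e=0$. Indeed, for $e=e_3$ it is a set $\{f_-(x')<x_3<f_+(x')\}$ with globally Lipschitz $f_\pm$, so that $L_e(t)\le Ct$.

To describe $\kappa_e$, let $\fN$ be the module generated by the rows of $\cB$. Let $\overline\fN$ consist of all polynomial rows having a multiple by a nonzero polynomial in $\fN$, and let $\fT=\overline\fN/\fN$. These modules are graded. A subscript $\zeta^*$ denotes localization, and $\cO=S_{\zeta^*}$. Let $\Xi$ be the set of nonzero complex vectors at which the rank of $\cA$ is not maximal. For the commutative algebra used below, see \cite{Eisenbud}.

\begin{lemma}\label{lem:algebra}
The set $\Xi$ is a finite union of punctured complex lines. For $\zeta^*\ne0$ the following statements hold.
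\begin{enumerate}
\item The module $\overline\fN_{\zeta^*}$ is free, and $\fT_{\zeta^*}\ne0$ exactly if $\zeta^*\in\Xi$.
\item For $f\in S$, the equation $\cA G\cA=f\cA$ has a solution over $\cO$ exactly if $f\fT_{\zeta^*}=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $\cA$ presents $\fN$, so $\Xi$ is the set of nonzero points where $\fN$ is not free. As $\fN$ is torsion-free, this cone has codimension at least two.

The quotient of the ambient free module by $\overline\fN$ is torsion-free. Hence $\overline\fN$ is a second syzygy and is free at all primes of height at most two. Its non-free locus is a cone, and so it contains no nonzero point. Thus $\fT_{\zeta^*}\ne0$ on $\Xi$. Outside $\Xi$, the matrix $\cB$ has maximal rank by (\ref{eq:exact}). There $\fN_{\zeta^*}$ is a direct summand of the ambient module, and $\fT_{\zeta^*}=0$.

If $\cA G\cA=f\cA$, then $\cA$ annihilates $fI-G\cA$. By our choice of $\cB$, this matrix equals $\cB Y$ for some $Y$ over $\cO$. Hence $\cB Y\cB=f\cB$, and every $p\in\overline\fN$ satisfies $fp=pY\cB\in\fN_{\zeta^*}$.

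Conversely, let $f\fT_{\zeta^*}=0$ and let the rows of $W$ be a basis of $\overline\fN_{\zeta^*}$. Write $\cB=UW$ and $fW=Y\cB$. Then $\cA U=0$ and $(fI-UY)\cB=0$. The latter gives $fI-UY=G\cA$ for some $G$, and so $\cA G\cA=f\cA$.
\end{proof}

The first argument also shows that, for $d=2$, every constraint with a potential has constant complex rank, and hence $\ell=0$.

We now represent $\fT$ by matrices. Choose a linear form $z(\zeta)$ without zeros in $\Xi$. The kernel and cokernel of multiplication by $z$ on $\fT$ are supported at the origin, so they are finite dimensional. Hence there is a $k\ge m$ such that $z:\fT_j\to\fT_{j+1}$ is bijective in all degrees $j\ge k$. Let the rows of $\cR$ be elements of $\overline\fN$ of degree $k$ representing a basis of $\fT_k$. There are unique constant matrices $Z_1,Z_2,Z_3$ with
\begin{equation}\label{eq:Z}
\zeta_j\cR\equiv z\,Z_j\cR\pmod{\fN}.
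\end{equation}
The rows of $z^j\cR$ represent a basis of $\fT_{k+j}$. It follows that the $Z_j$ commute, that $z(Z_1,Z_2,Z_3)=I$, and that
\begin{equation}\label{eq:calculus}
f\cR\equiv z^jf(Z_1,Z_2,Z_3)\cR\pmod{\fN}
\end{equation}
for $f$ homogeneous of degree $j$. We write $Z(x)=\sum x_jZ_j$.

Choose the basis so that the $Z_j$ are block diagonal, with one block for each joint eigenvalue $\zeta^*$. By (\ref{eq:calculus}), each block generates a direct summand of $\bigoplus_{j\ge k}\fT_j$ with support $\C\zeta^*$. Hence $\zeta^*\in\Xi$. As $\Xi$ contains no real vector, $\operatorname{Re}\zeta^*$ and $\operatorname{Im}\zeta^*$ are linearly independent. Up to sign there is exactly one real unit vector $e$ with $e\cdot\zeta^*=0$, which we call the \emph{direction} of the block.

On the block, $Z(e)$ is nilpotent, and $f(Z_1,Z_2,Z_3)$ is invertible whenever $f(\zeta^*)\ne0$. Thus $(e\cdot\zeta)^\kappa\fT_{\zeta^*}=0$ exactly if $Z(e)^\kappa=0$ on the block. By Lemma \ref{lem:algebra}, \emph{$\kappa_e$ is the largest nilpotency index of $Z(e)$ on the blocks of direction $\pm e$}, and it is zero if there is no such block. In particular, $\kappa_e$ is finite and vanishes for all but finitely many $e$.

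\subsection{A Cauchy Integral}

For a vector-valued function $\psi$ we write $\dot\psi=z(\partial)\psi$, and $\psi^{(3)}=z(\partial)^3\psi$. The next lemma is the step in which the pole order and the contact exponent combine.

\begin{lemma}\label{lem:cauchy}
Consider one block, of direction $e$, on which $Z(e)^\kappa=0$. Let $0<\delta\le1$ and $\Lambda=L_e(\delta)/\delta$. Let $\psi$ be smooth on $\cD_{16\delta}$ and put $g_j=\partial_j\psi-Z_j\dot\psi$. Then there is a function $\psi_0$, smooth near $\overline\cD$, with $\partial_j\psi_0=Z_j\dot\psi_0$ and
\[
\|\psi^{(3)}-\psi_0\|_0\le C\Lambda^\kappa\delta^{-2}\sum_{i=0}^5\delta^i\|g\|_{i,\cD_{16\delta}},
\]
where $C$ does not depend on $\delta$ or $\psi$.
\end{lemma}

\begin{proof}
We may assume $e=e_3$. The only eigenvalue of $Z(y',0)$ is $\zeta^*\cdot y$, which is nonzero for $y'\ne0$. By homogeneity, $\|Z(y',0)^{-1}\|\le C/|y'|$. Expanding in powers of $y_3Z_3$ gives
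\begin{equation}\label{eq:kernel}
\|Z(y)^{-j}\|\le C|y'|^{-j}\bigl(1+|y_3|/|y'|\bigr)^{\kappa-1},\qquad 1\le j\le4.
\end{equation}
Fix $x\in\cD$ and abbreviate $Z=Z(y-x)$, $dZ=\sum Z_jdy_j$ and $g=\sum g_jdy_j$. Since the $Z_j$ commute,
\begin{align}
d(Z^{-j}\psi)&=-jZ^{-j-1}dZ\,\psi+Z^{-j}dZ\,\dot\psi+Z^{-j}g,\label{eq:parts}\\
d(Z^{-j}dZ\,\psi)&=Z^{-j}\sum_{i,l}Z_lg_i\,dy_i\wedge dy_l.\label{eq:stokes}
\end{align}
The same identities hold when $z(\partial)$ is applied to both $\psi$ and $g$. For a cycle $\gamma$ avoiding the vertical line through $x$, put
\[
\Psi_\gamma(x)=\frac{3!}{2\pi i}\int_\gamma Z^{-4}dZ\,\psi.
\]
We orient horizontal planes so that $\zeta^*\cdot y$ winds positively around the origin. Define $g^*(y)=\sum_{i\le3}\delta^i\sup_{B(y,4\delta)}|\nabla^ig|$ on $\cD_{12\delta}$, and $g^*=0$ elsewhere. Sobolev's inequality on these balls gives
\[
\|g^*\|_{0,\R^3}\le C\sum_{i\le5}\delta^i\|g\|_{i,\cD_{16\delta}}.
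\]

\emph{Step 1: a small cycle.} Tile $\R^2$ by squares $Q$ of side $\delta$ and center $y_Q'$. Take a square containing $x'$ and its eight neighbors, lift them to height $x_3$, and let $\gamma_x$ be the boundary of their union. Three applications of (\ref{eq:parts}) show that $\Psi_{\gamma_x}(x)$ differs from $(2\pi i)^{-1}\int_{\gamma_x}Z^{-1}dZ\,\psi^{(3)}$ by at most $C\delta^{-2}g^*(x)$.

On a horizontal circle about $x$ we have $\int Z^{-1}dZ=2\pi iI$. Indeed, $Z=(\zeta^*\cdot(y-x))(I+Y)$ with commuting nilpotent matrices $Y=Y(y)$, and $\log(I+Y)$ is single valued. We apply (\ref{eq:stokes}) with $j=1$ to $\psi^{(3)}$ between $\gamma_x$ and such a circle, and let the circle shrink. Since $|y'-x'|^{-1}$ is integrable, we obtain
\begin{equation}\label{eq:near}
|\psi^{(3)}(x)-\Psi_{\gamma_x}(x)|\le C\delta^{-2}g^*(x).
\end{equation}

\emph{Step 2: a cycle independent of $x$.} Let $\cD_t'$ be the horizontal projection of $\cD_t$. Suppose $y\in\cD_{10\delta}$ and $y'\notin\cD'_{5\delta}$, and put $\rho=|y'-x'|\ge5\delta$. Both $y$ and $(y',x_3)$ lie in $\cD_{2\rho}$, on a vertical line missing $\cD$. By (\ref{eq:doubling}),
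\begin{equation}\label{eq:slope}
|y_3-x_3|\le2\Lambda|y'-x'|.
\end{equation}

Keep only the squares with $y_Q'\in\cD'_{10\delta}$, and call such a square \emph{outer} if $y'_Q\notin\cD'_{5\delta}$. We assign heights $c_Q$ as follows.
\begin{itemize}
\item For an outer square, fix $c_Q$, independently of $x$, with $(y'_Q,c_Q)\in\cD_{10\delta}$.
\item For the nine squares of Step 1, take $c_Q=x_3$.
\item For any other square, prolong the segment from $x'$ through $y_Q'$ to a point $y'\in\cD'_{10\delta}\setminus\cD'_{5\delta}$. Lift this point to $y\in\cD_{10\delta}$, and choose $(y_Q',c_Q)$ on the segment $[x,y]$.
\end{itemize}
In all cases $(y_Q',c_Q)$ lies in $\cD_{10\delta}$ and satisfies (\ref{eq:slope}).

Let $\Sigma$ be the oriented surface, understood as a $2$-chain, that consists of the squares $Q\times\{c_Q\}$ and, over each shared edge, the vertical wall joining the two heights. By convexity, $\Sigma\subseteq\cD_{11\delta}$. Its boundary $\Gamma$ lies over the unshared edges, all of which belong to outer squares. Changing the height of a square that is not outer changes $\Sigma$ by the boundary of a box. Hence $\Gamma$ does not depend on $x$. The function $\psi_0=\Psi_\Gamma$ is therefore smooth near $\overline\cD$, and differentiation under the integral gives $\partial_j\psi_0=Z_j\dot\psi_0$.

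\emph{Step 3: comparison.} Removing the nine horizontal squares from $\Sigma$ leaves a surface $\Sigma_x$ with boundary $\Gamma-\gamma_x$. Its points satisfy $|y'-x'|\ge\delta$ and $|y_3-x_3|\le4\Lambda|y'-x'|$. Its area in any ball of radius $\delta$ is at most $C\delta^2$, since there is one piece over each square and at most one over each edge. By Stokes' theorem, (\ref{eq:stokes}) and (\ref{eq:kernel}),
\begin{align*}
|\Psi_\Gamma(x)-\Psi_{\gamma_x}(x)|
&\le C\Lambda^{\kappa-1}\int_{\Sigma_x}|y'-x'|^{-4}|g(y)|\,dS(y)\\
&\le C\Lambda^{\kappa-1}\delta^{-1}\int_{|u'|\ge\delta/2,\ |u_3|\le9\Lambda|u'|}|u'|^{-4}g^*(x+u)\,du.
\end{align*}
In the second line we bounded $|g(y)|$ by the mean of $g^*$ over $B(y,\delta/2)$. The kernel of the last convolution has $L_1$ norm at most $C\Lambda/\delta$. Young's inequality and (\ref{eq:near}) prove the lemma.
\end{proof}

\subsection{The Formula for the Loss Exponent}

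\begin{theorem}\label{thm:formula}
Let $\cA$ satisfy Assumption \ref{ass:A} with $d=3$ and have constant real rank. For every bounded convex domain $\cD\subseteq\R^3$,
\[
\ell(\cA,\cD)=\max_{|e|=1}\ \kappa_e(\cA)\,\theta_e(\cD).
\]
\end{theorem}

\begin{proof}
\emph{The upper bound.} We enlarge the field by additional components so that it satisfies a constraint of constant complex rank. Let $a>\max\kappa_e\theta_e$ and $s=k+3-m$. Let $\cF$ be the matrix obtained by stacking all $\zeta^\alpha I_n$ with $|\alpha|=s$, and put
\[
\cC=\begin{pmatrix}\cF\cB\\ z^3\cR\end{pmatrix}.
\]
The rows of $\cC$ generate the part of $\overline\fN$ of degree at least $k+3$. By Lemma \ref{lem:algebra}, this module is free at every nonzero point. Hence a matrix $\cA'$ whose rows are homogeneous generators of the relations between the rows of $\cC$ has constant complex rank. Lemma \ref{lem:constant} applies to $\cA'$.

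We claim that $(0,\psi_0)$ is $\cA'$-free whenever $\partial_j\psi_0=Z_j\dot\psi_0$. Let $(p_1,p_2)$ be a row of $\cA'$ of degree $i$, and write $p_2=\sum c_\alpha\zeta^\alpha$ with constant rows $c_\alpha$. Then $p_2z^3\cR\in\fN$, so (\ref{eq:calculus}) gives $\sum c_\alpha Z^\alpha=0$. Therefore $p_2(\partial)\psi_0=\sum c_\alpha Z^\alpha z(\partial)^i\psi_0=0$, as claimed.

Now let $v\in H^{s+a}_\cA(\cD)$ and $\delta=c_02^{-j}/16$. On $\cD_{16\delta}$ we write $P_jv=\cB\phi_j$ and put $\psi=\cR\phi_j$. By (\ref{eq:Z}), each $\partial_i\psi-Z_i\dot\psi$ is a fixed differential operator of order $s-2$ applied to $P_jv$. We use Lemma \ref{lem:cauchy} on every block, together with (\ref{eq:P}). This gives an $\cA'$-free field
\[
w_j=\cC\phi_j-(0,\psi_0)=(\cF P_jv,\ \psi^{(3)}-\psi_0)
\]
with
\[
\|w_j\|_0\le C\delta^a\max_e\,(L_e(\delta)/\delta)^{\kappa_e}\,\|v\|_{s+a}.
\]
By the choice of $a$, the series $\sum w_j$ converges in $H^0_{\cA'}(\cD)$. Its first part is $\cF v$. Let $(W_1,W_2)\in H^0_{\cA'}(\R^3)$ extend the sum.

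For almost every $\omega$ we have $\ker\cA'(\omega)=\im\cC(\omega)$. Hence $\widehat W_1(\omega)=\cF(i\omega)Y(\omega)$ with a unique $Y(\omega)\in\ker\cA(\omega)$, and $|Y|\le C|\omega|^{-s}|\widehat W_1|$. Define $V\in H^s_\cA(\R^3)$ by $\widehat V=1_{\{|\omega|\ge1\}}Y$. On $\cD$, all derivatives of order $s$ of $v-V$ are restrictions of band-limited $L_2$ functions. So $v-V$ belongs to every $H^b_\cA(\cD)$, and Lemma \ref{lem:finite} gives $v\in\cE^s$. Thus $\ell\le a$.

\emph{The lower bound.} Fix $e$ with $\kappa=\kappa_e\ge1$ and $\theta_e>0$, and choose coordinates with $e=e_3$. Take a block of direction $e$ on which $Z_3$ has nilpotency index $\kappa$, and let $\zeta^*$ be its eigenvalue. Some row $r$ of $\cR$ in this block satisfies $\zeta_3^{\kappa-1}r\notin\fN_{\zeta^*}$. On the other hand, $\zeta_3^\kappa r=p\cB$ for a homogeneous row $p$ of degree $\nu=\kappa+k-m$. Since $\cB$ has constant rank on the real unit sphere, (\ref{eq:exact}) gives
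\begin{equation}\label{eq:small}
|p(\omega)\Pi(\omega)|\le C|\omega_3|^\kappa|\omega|^{\nu-\kappa}.
\end{equation}

We construct an $\cA$-free field that is independent of $x_3$ and is not annihilated by $p$. Let $\mathfrak M$ be the $\cO$-module generated by the rows of $\cA$ and of $\zeta_3I_n$. Then $p\notin\mathfrak M$, since otherwise $\zeta_3^\kappa r\in\zeta_3\fN_{\zeta^*}$. By Krull's intersection theorem, there is a linear functional $\Phi$ on rows that depends only on a finite jet at $\zeta^*$, vanishes on $\mathfrak M$ and has $\Phi(p)\ne0$. Define $v_0$ by $c\,v_0(x)=\Phi(e^{\zeta\cdot x}c)$ for constant rows $c$. Then
\[
\cA v_0=0,\qquad\partial_3v_0=0,\qquad p(\partial)v_0(0)\ne0,
\]
and $v_0$ is a polynomial in $x'$ times $e^{\zeta^*\cdot x}$.

Fix $0\le\chi\in C_c^\infty(1,2)$, $\chi\neq 0$. For complex $\xi$ with $|\xi|=1$ put
\[
v_\xi(x)=\int\chi(u)\,v_0(u\xi x)\,du.
\]
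By homogeneity, $v_\xi$ is $\cA$-free. The real analytic function $p(\partial)v_\xi$ of $x'$ is nonzero at the origin. Since $|\zeta^*\cdot x|\asymp|x'|$, integration by parts in $u$ shows that $v_\xi$ and its derivatives decay faster than any power of $|x'|$ on the half-space $\operatorname{Re}(\xi\zeta^*)\cdot x\le0$, uniformly in $\xi$.

Let $t\to0$ along a sequence realizing $\theta_e$, and put $L=L_e(t)$, so that $L/t\to\infty$. For each $t$, translate $\cD$ so that the $x_3$-axis misses $\cD$ and meets $\cD_t$ in length greater than $L/2$. The vectors $\operatorname{Re}(\xi\zeta^*)$ take all horizontal directions, so we can choose $\xi$ such that $\cD$ lies in the above half-space. By (\ref{eq:doubling}), the set $\cD\cap\{|x'|<Rt\}$ has volume at most $\pi R^3t^2L$ for $R\ge1$. Hence $v=v_\xi(\cdot/t)$ satisfies
\begin{equation}\label{eq:testnorm}
\|v\|_a\le Ct^{-a}(t^2L)^{1/2},
\end{equation}
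first for integers $a\ge0$ and then, by interpolation, for all $a\ge0$.

For small $t$, the domain contains a segment in $\{|x'|<t\}$ of vertical extent at least $L/4$. Form convex combinations, with weights $1-t$ and $t$, of this segment and a fixed interior ball. They contain a cylinder $B(y',c_1t)\times I$ with $|y'|\le Ct$ and $|I|=c_1L$, for a fixed $c_1>0$. Along a subsequence, $y'/t\to y_0'$ and $\xi\to\xi_0$.

Choose $f_1\in C_c^\infty(B(y_0',c_1/2))$ with $\int f_1\,p(\partial)v_{\xi_0}\,dx'\ne0$. Let $f_2$ be a fixed nonnegative bump function rescaled to $I$, and put $f(x)=f_1(x'/t)f_2(x_3)$. For small $t$, the function $f$ is supported in $\cD$. If $V\in H^0_\cA(\R^3)$ extends $v$, then Plancherel's theorem and (\ref{eq:small}) give
\[
c\,t^{-\nu}t^2L\le\Bigl|\int f\,p(\partial)V\Bigr|
\le C\|V\|_{0,\R^3}\,L^{-\kappa}t^{\kappa-\nu}(t^2L)^{1/2}.
\]
Thus $\|v\|_{\cE^0}\ge c(L/t)^\kappa(t^2L)^{1/2}$. For $a>\ell$, comparison with (\ref{eq:testnorm}) yields $(L/t)^\kappa\le Ct^{-a}$. Therefore $\kappa\theta_e\le\ell$.
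\end{proof}

\section{Error Analysis}

We return to real fields in any dimension $d\ge2$. Assumptions \ref{ass:A} and \ref{ass:K} remain in force, and we add an assumption on the data sites.

\begin{assumption}\label{ass:X}
The finite sets $X_i\subseteq\cD$ have fill distances $h_i\to0$ with $h_{i+1}\ge ch_i$. Distinct points of $X_i$ are at least $ch_i$ apart. In particular, $N_i=|X_i|\asymp h_i^{-d}$.
\end{assumption}

We consider only large $i$, and often omit this index. For $\beta>d/2$ we set
\[
r_*=\frac{\beta\tau}{\tau+\ell(\cA,\cD)}.
\]

\subsection{Direct and Inverse Estimates}

Let $\|y\|_X^2=N^{-1}\sum|y_j|^2$. For $t>d/2$ we have the sampling inequalities
\begin{equation}\label{eq:sampling}
\|u\|_0\le C(h^t\|u\|_t+\|u\|_X),\qquad
\|u\|_X\le C(\|u\|_0+h^t\|u\|_t).
\end{equation}
For the first, see \cite{Arcangeli,LSW}. The second follows by applying Stein's extension operator and the scaled Sobolev inequality on disjoint balls about the sites.

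Constant fields are $\cA$-free. Cutting off their potentials gives smooth $\cA$-free \emph{bumps}, supported in the unit ball, with any prescribed value at the origin. Their translates and dilates are $\cA$-free. A linear combination of disjointly supported copies of a fixed bump, of radius $\rho\le1$ and with coefficient vector $c$, has $H^t(\R^d)$ norm at most $C\rho^{d/2-t}|c|$. By Lemma \ref{lem:native}, any data $y$ therefore have an interpolant $u$ with $\|u\|_\cH\le Ch^{-\tau}\|y\|_X$. In particular, $K(X,X)$ is invertible.

\begin{lemma}\label{lem:direct}
Let $Q=Q_{X,\lambda}$ and $\eta=\max\{h,(\lambda/N)^{1/(2\tau)}\}$. Then
\begin{equation}\label{eq:Q}
\|Qy\|_0+\eta^\tau\|Qy\|_\cH\le C\|y\|_X,\qquad
\|u-Qu\|_0\le C\eta^\tau\|u\|_\cH.
\end{equation}
If $\eta\le1$, $d/2<\beta\le\tau+\ell$ and $0<r<r_*$, then
\begin{equation}\label{eq:bias}
\|v-Qv\|_0\le C\eta^r\|v\|_\beta,\qquad v\in H^\beta_\cA(\cD).
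\end{equation}
\end{lemma}

\begin{proof}
Comparing the minimizer with zero gives
\[
\|Qy-y\|_X^2+(\lambda/N)\|Qy\|_\cH^2\le\|y\|_X^2.
\]
Comparing it with any interpolant $u$ of $y$ gives $\|Qy\|_\cH\le\|u\|_\cH$ and $\|Qy-y\|_X\le\eta^\tau\|u\|_\cH$. These bounds also hold for $\lambda=0$. The interpolant made of bumps and (\ref{eq:sampling}) now give (\ref{eq:Q}).

Write $r=\beta\tau/(\tau+a)$ with $a>\ell$. Put $\delta=\eta^{\tau/(\tau+a)}\ge h$ and $u=T_\delta v$. By Lemma \ref{lem:native}, Proposition \ref{prop:shift} and (\ref{eq:T}),
\[
\|u\|_\cH\le C\|u\|_{\tau+a}\le C\delta^{\beta-\tau-a}\|v\|_\beta.
\]
By (\ref{eq:T}) and (\ref{eq:sampling}), $\|v-u\|_0+\|v-u\|_X\le C\delta^\beta\|v\|_\beta$. Hence each term in
\[
v-Qv=(v-u)+(u-Qu)+Q(u-v)
\]
has $L_2$ norm at most $C\delta^\beta\|v\|_\beta=C\eta^r\|v\|_\beta$.
\end{proof}

The converse applies to every method with the stability property in (\ref{eq:Q}).

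\begin{proposition}\label{prop:inverse}
Let $\beta>d/2$. Let $\eta_i\to0$ satisfy $\eta_{i+1}\ge c\eta_i$ and $\eta_i\ge ch_i$. Suppose that maps $R_i:H^\beta_\cA(\cD)\to\cH$ satisfy
\[
\|R_iv\|_\cH\le C\eta_i^{-\tau}\|v\|_{X_i},\qquad
\|v-R_iv\|_0\le C\eta_i^r\|v\|_\beta.
\]
Then $r\le r_*$.
\end{proposition}

\begin{proof}
We first show $r\le\beta$. Applying a power of the Laplacian to a bump, we get a nonzero bump $w$ with $|\omega|^{-\tau}\widehat w\in L_2$. Let $v=w((\cdot-y)/\rho)$ with $\rho=\epsilon\eta_i$. The integral of $\|v\|_{X_i}^2$ over $y\in\R^d$ equals $\|v\|^2_{0,\R^d}$. So we can choose $y$ in a fixed interior ball such that $\|v\|_{X_i}\le C\|v\|_0$. Then
\[
|\langle v,R_iv\rangle_{L_2}|\le C\rho^\tau\|v\|_0\|R_iv\|_\cH\le C\epsilon^\tau\|v\|_0^2.
\]
For a small fixed $\epsilon$, this gives $\|v-R_iv\|_0\ge\|v\|_0/2\ge c\eta_i^\beta\|v\|_\beta$. Hence $r\le\beta$.

Now suppose $r>r_*$. Choose $\gamma$ with $\beta/r<\gamma<(\tau+\ell)/\tau$. Then $\gamma>1$ and $\nu=\gamma r-\beta>0$. Choose $b,b'$ and $\epsilon>0$ with
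\[
\gamma\tau<b<\tau+\ell<b',\qquad (1+\epsilon)b'<b+\nu,
\]
and take $M\ge\nu/\epsilon$.

Let $v\in H^b_\cA(\cD)$ have norm one and put $v_j=P_jv$. Select $i=i(j)$ with $\eta_i\asymp2^{-\gamma j}$, and put $u_j=R_iv_j$. Since $h_i\le C2^{-j}$, the bounds (\ref{eq:P}) and (\ref{eq:sampling}) give $\|v_j\|_{X_i}\le C2^{-jb}$. Therefore
\[
\|u_j\|_{\cE^\tau}\le C2^{j(\gamma\tau-b)},\qquad \|v_j-u_j\|_0\le C2^{-j(b+\nu)}.
\]
Let $T_j'$ be $T_\delta$ with $\delta=2^{-j(1+\epsilon)}$. These operators are uniformly bounded on $\cE^\tau$, so $\sum T_j'u_j$ converges in $\cE^\tau$. Moreover,
\begin{align*}
\|v_j-T_j'u_j\|_{b'}&\le\|v_j-T_j'v_j\|_{b'}+\|T_j'(v_j-u_j)\|_{b'}\\
&\le C2^{j((1+\epsilon)b'-b)}\bigl(2^{-j\epsilon M}+2^{-j\nu}\bigr),
\end{align*}
which is summable. Thus $v-\sum T_j'u_j\in H^{b'}_\cA(\cD)\subseteq\cE^\tau$. We have shown $H^b_\cA(\cD)\subseteq\cE^\tau$ with $\tau<b<\tau+\ell$, which contradicts the definition of $\ell$.
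\end{proof}

\subsection{The Predictive Mean for Exact Data}

\begin{theorem}[Exact Data]\label{thm:interpolation}
Let $\cD$ be bounded and convex, and let Assumptions \ref{ass:A}, \ref{ass:K} and \ref{ass:X} hold. Put
\[
{\rm err}_i=\sup\{\|v-I_{X_i}v\|_0:\ v\in H^\beta_\cA(\cD),\ \|v\|_\beta\le1\}.
\]
If $d/2<\beta\le\tau+\ell$, then
\[
\sup\{r:\ {\rm err}_i=O(h_i^r)\}=\frac{\beta\tau}{\tau+\ell}.
\]
For $\beta>\tau+\ell$, the right-hand side remains an upper bound.
\end{theorem}

\begin{proof}
For $\beta\le\tau+\ell$, every $r<r_*$ is admissible by (\ref{eq:bias}) with $\lambda=0$. By (\ref{eq:Q}), Proposition \ref{prop:inverse} applies to $R_i=I_{X_i}$ and $\eta_i=h_i$. It excludes every $r>r_*$, for any $\beta>d/2$.
\end{proof}

\subsection{The Predictive Mean for Noisy Data}

Let the data be $y=v|X+\varepsilon$, where the entries of $\varepsilon$ are independent and normally distributed, with mean zero and fixed variance $\sigma^2>0$. The smoothing parameter may depend on the sites and on the smoothness class, but not on the data.

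\begin{theorem}[Noisy Data]\label{thm:noise}
Let the assumptions of Theorem \ref{thm:interpolation} hold, with $d/2<\beta\le\tau+\ell$. Put
\[
{\rm risk}_i=\inf_{\lambda\ge0}\ \sup_{v\in H^\beta_\cA(\cD),\ \|v\|_\beta\le1}\bigl(\E\|v-Q_{X_i,\lambda}y\|_0^2\bigr)^{1/2}.
\]
Then
\[
\sup\{p:\ {\rm risk}_i=O(N_i^{-p})\}=\frac{r_*}{2r_*+d}=\frac{\beta\tau}{2\beta\tau+d(\tau+\ell)}.
\]
\end{theorem}

\begin{proof}
The mean square error is $\|v-Qv\|_0^2+\E\|Q\varepsilon\|_0^2$. With $\eta$ as in Lemma \ref{lem:direct}, we first show that, for some $\eta_0>0$,
\begin{equation}\label{eq:variance}
\E\|Q\varepsilon\|_0^2\asymp\frac{\eta^{-d}}{N}\qquad\text{if }\eta\le\eta_0.
\end{equation}
The left-hand side is $\sigma^2N^{-1}\sum s_j^2$, where the $s_j$ are the singular values of $Q:(\R^{nN},\|\cdot\|_X)\to L_2(\cD)^n$. The embedding of $H^\tau(\cD)$ into $L_2(\cD)$ has singular values $O(j^{-\tau/d})$. So (\ref{eq:Q}) gives $s_j\le C\min\{1,\eta^{-\tau}j^{-\tau/d}\}$, and $\sum s_j^2\le C\eta^{-d}$.

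For the reverse bound, let $W$ be spanned by at least $c\rho^{-d}$ disjointly supported copies in $\cD$ of a bump, each of radius $\rho=R\eta$. For $u\in W$ we have $\|u\|_\cH\le C\rho^{-\tau}\|u\|_0$. If the constant $R$ is large, (\ref{eq:Q}) and (\ref{eq:sampling}) give
\[
\|Qu\|_0\ge\|u\|_0/2\ge c\|u\|_X.
\]
Hence restriction to $X$ is injective on $W$, and $Q$ has at least $\dim W$ singular values of size at least $c$. This proves (\ref{eq:variance}).

For $r>0$ put $\eta_i=N_i^{-1/(2r+d)}$. Then $\eta_i^{-d}/N_i=\eta_i^{2r}$, and $\eta_i\ge h_i$ for large $i$. If $r<r_*$, we choose $\lambda=N_i\eta_i^{2\tau}$. Then (\ref{eq:bias}) and (\ref{eq:variance}) give ${\rm risk}_i=O(\eta_i^r)$.

Conversely, suppose ${\rm risk}_i=O(\eta_i^r)$, and choose $\lambda_i$ achieving this bound. By (\ref{eq:variance}), the corresponding $\eta$ either exceeds $\eta_0$ or satisfies $\eta^{-d}\le C\eta_i^{-d}$. In both cases $\eta\ge c\eta_i$. By (\ref{eq:Q}), the maps $R_i=Q_{X_i,\lambda_i}$ satisfy the assumptions of Proposition \ref{prop:inverse}. Hence $r\le r_*$.
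\end{proof}

\begin{remark}
For constant complex rank, Lemma \ref{lem:constant} allows $a=0$ in the proof of Lemma \ref{lem:direct}. The rates $h^\beta$ and $N^{-\beta/(2\beta+d)}$ are then attained for $d/2<\beta\le\tau$. This covers divergence, rotation and the unconstrained case $\cA=0$. If $\ell>0$, both orders are strictly smaller for every $\tau\ge\beta$.
\end{remark}

Combining these results with Theorem \ref{thm:formula} makes the orders explicit.

\begin{corollary}
Let $d=3$, and let $\cA$ satisfy Assumption \ref{ass:A} and have constant real rank. Then Theorems \ref{thm:interpolation} and \ref{thm:noise} hold with $\ell=\max_e\kappa_e\theta_e$. In particular:
\begin{enumerate}
\item If $\partial\cD$ is $C^2$ with positive curvature, then $\ell=\frac12\max_e\kappa_e$. Either $\cA$ has constant complex rank and $\ell=0$, or $\ell\ge1/2$.
\item If $\cD$ is a convex polytope, then $\ell$ is the largest $\kappa_e$ over all $e$ parallel to a facet.
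\item For the magnetostatic system (\ref{eq:magnet}) and $3/2<\beta\le\tau$, the order for exact data is $\beta$ on a convex polytope without vertical facets, $\beta\tau/(\tau+\frac12)$ on a ball, and $\beta\tau/(\tau+1)$ on the cube $(0,1)^3$.
\item For the constraint $\Delta^jv_1=\partial_3^{2j}v_2$, $j\in\N$, on a ball, $\ell=j$. Thus, for fixed $\beta$ and $\tau$, a correct constraint can make the order arbitrarily small.
\end{enumerate}
\end{corollary}

\begin{proof}
The first two statements follow from Lemma \ref{lem:algebra} and the values of $\theta_e$ given after Definition \ref{def:kt}. In both examples, $\cB$ is a single column with coprime entries, so $\overline\fN=S$. Away from the origin, $\fT$ agrees with $S/(\zeta_3,\,\zeta\cdot\zeta)$ and with $S/(\zeta_3^{2j},\,(\zeta\cdot\zeta)^j)$, respectively. These modules are supported on the lines through $(1,\pm i,0)$, where $\zeta_3$ and $\zeta\cdot\zeta$ are part of a system of local coordinates. By Lemma \ref{lem:algebra}, $\kappa_{\pm e_3}$ equals $1$ and $2j$, respectively, and all other pole orders vanish.
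\end{proof}

\end{document}
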